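\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\renewenvironment{proof}{{\it Proof.}~~}{\hfill$\square$}

\title{\LARGE \bf A Short Proof of Consensus under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Ancona, Bentaibi and Rossi showed that a first-order multi-agent system reaches consensus when every communication weight is persistently exciting and the influence function is positive at all distances up to the initial diameter. We give a short, self-contained proof of their theorem. It rests on one estimate, obtained by applying the triangle inequality to the equation for the difference of two agents. This estimate shows, directly in any dimension, both that the diameter never grows and that it decays exponentially.
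\end{abstract}

\section{INTRODUCTION}

Agents that attract each other are expected to reach a common state, called \textit{consensus}. A basic question in the control of networks is whether this still happens when the links work only part of the time, and not all at the same time.

Following Ancona, Bentaibi and Rossi \cite{ABR1}, we consider $N\geq 2$ agents $x_1,\ldots,x_N\in\R^d$ governed by
\begin{equation}\label{e-ODE}
\dot x_i(t)=\frac{\lambda_i}{N}\sum_{j=1}^N M_{ij}(t)\phi_{ij}(t)\,(x_j(t)-x_i(t)).
\end{equation}
Here $\phi_{ij}(t):=\phi(|x_i(t)-x_j(t)|)$ for a given influence function $\phi$, and the weight $M_{ij}(t)\in[0,1]$ measures how well agent $i$ hears agent $j$. The factors $\lambda_i$ are either positive constants (\textit{fixed scaling}) or equal to $N/\sum_{j}\phi_{ij}(t)$ (\textit{normalized scaling}, from \cite{MT}). A solution is a locally absolutely continuous curve on $[0,+\infty)$ that satisfies \eqref{e-ODE} almost everywhere. Its diameter is the continuous function
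$$\D(t):=\max_{i\neq j}|x_i(t)-x_j(t)|.$$
The following requirement limits the failures of a link.

\begin{definition}[Persistent excitation]
A measurable weight $M:[0,+\infty)\to[0,1]$ is persistently exciting, with parameters $T,\mu>0$, when
\begin{equation}\label{e-PE}\tag{PE}
\int_s^{s+T}M(\tau)\,d\tau\geq\mu\qquad\text{for every }s\geq0.
\end{equation}
\end{definition}

Several proofs of consensus under conditions of this kind are known. For linear systems with bounded piecewise continuous coefficients, Moreau \cite{Moreau} propagates trapping intervals from one group of agents to the next. For \eqref{e-ODE}, the proof in \cite{ABR1} combines Danskin's theorem, a barrier lemma on the real line, a contradiction along subsequences and a projection argument. In \cite{ABR2}, two barriers replace the subsequences and yield an explicit rate. The proofs in \cite{BCGR,BS} use compactness of trajectories, and sparser networks are treated quantitatively in \cite{ABR3,CCP1,CCP2}. One can also go through contraction coefficients, see \cite{Seneta,SB}. For \eqref{e-ODE}, the classical form of this route has three parts: one confines the solution to the region where $\phi>0$, proves that the transition matrix is stochastic with entries bounded from below, and applies the Markov--Dobrushin inequality.

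The computation closest to ours is that of Continelli \cite[Proposition 3.8]{Continelli}, in a line of work that includes \cite{Cartabia,CP}. It concerns a delayed second-order model in which all links share the same weight. There, a linear differential inequality is integrated for a projection of the difference of two agents. That inequality is derived from a separate invariance lemma, and under a sign condition that splits the proof into two cases.

Our purpose is to give a simpler proof of the following result.

\begin{theorem}\label{thm:main}
Consider a solution of \eqref{e-ODE}, with either scaling, and suppose that:

\noindent{\bf (H1)} $\phi:[0,+\infty)\to\R$ is continuous;

\noindent{\bf (H2)} $\phi>0$ on $[0,\D(0)]$;

\noindent{\bf (H3)} each $M_{ij}:[0,+\infty)\to[0,1]$ is Lebesgue measurable.

\noindent If every $M_{ij}$ satisfies \eqref{e-PE} for given $T,\mu>0$, then
\begin{equation}\label{e-decay}
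\D(t)\leq(1-\gamma)^{\lfloor t/T\rfloor}\,\D(0)\qquad\text{for all }t\geq0,
\end{equation}
with $\gamma\in(0,1)$ given by \eqref{e-gamma} below. In particular, $x_i(t)-x_j(t)\to0$ as $t\to+\infty$, for all $i,j$.
\end{theorem}

This contains the main theorem of \cite{ABR1}, where $\phi$ is Lipschitz and no rate is given. No symmetry of the weights is assumed, and $\phi$ may have any sign beyond $\D(0)$. Exponential decay is already known \cite{ABR2,BS}, so our contribution is the proof.

The simplification comes from estimating the vector $x_i-x_j$ itself, rather than the position of each agent. Confinement and contraction then become two cases of one inequality. We need no preliminary maximum principle, reduction to the real line, subsequence or transition matrix. The only tools are continuity, the triangle inequality and an integrating factor.

The underlying ideas have classical sources. Working with pairs of agents, whose difference vanishes when the two indices coincide, is the deterministic counterpart of Doeblin's coupling of two Markov chains, see \cite{Lindvall}. Adding a multiple of the unknown to make all coefficients nonnegative is Jensen's uniformization \cite{Jensen}. The first-exit-time argument is standard too, see e.g. \cite[Lemma 4.1]{Continelli}. No result from these works is used.

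Section \ref{s-model} fixes the constants and establishes the estimate for two agents, from which Section \ref{s-proof} deduces the theorem. Section \ref{s-rate}, which the proof does not need, sharpens the rate. Section \ref{s-concl} concludes.

\section{The model and the key estimate}\label{s-model}

We begin by rewriting \eqref{e-ODE}, along the given solution, as
$$\dot x_i=\sum_{k=1}^N a_{ik}\,(x_k-x_i),\qquad a_{ik}:=\frac{\lambda_i}{N}M_{ik}\phi_{ik}.$$

\subsection{Bounds on the interactions}

By (H1) and (H2), we can fix $R>\D(0)$ such that $\phi>0$ on $[0,R]$. Let $\phi_-$ and $\phi_+$ be the minimum and the maximum of $\phi$ on this interval, and set
$$(K_-,K_+):=\begin{cases}
(\phi_-\min_i\lambda_i,\ \phi_+\max_i\lambda_i)&\text{(fixed)},\\
(\phi_-/\phi_+,\ \phi_+/\phi_-)&\text{(normalized)}.
\end{cases}$$
For both scalings, at every time at which $\D\leq R$ we have $0<K_-\leq\lambda_i\phi_{ik}\leq K_+$, and hence
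\begin{equation}\label{e-bounds}
0\leq\frac{K_-}{N}M_{ik}\leq a_{ik}\leq\frac{K_+}{N}.
\end{equation}
We write $L:=2K_+$.

\subsection{Dynamics of a pair of agents}

The next lemma bounds from below the gap between the distance of two agents and any upper bound $r\leq R$ for the diameter.

\begin{lemma}\label{l-pair}
Let $0\leq s\leq t$, and suppose that $\D\leq r$ on $[s,t]$ for some $r\leq R$. Then, for all $i\neq j$,
\begin{multline}\label{e-pair}
r-|x_i(t)-x_j(t)|\\
\geq e^{-L(t-s)}\Big(r-\D(s)+r\int_s^t(a_{ij}+a_{ji})\,d\tau\Big).
\end{multline}
\end{lemma}

\begin{proof}
Let $y:=x_i-x_j$. Substitute $x_k-x_i=(x_k-x_j)-y$ in $\dot x_i$, and $x_j-x_k=(x_i-x_k)-y$ in $-\dot x_j$. Almost everywhere on $[s,t]$, this gives
\begin{align*}
\dot y+Ly={}&\sum_k a_{ik}(x_k-x_j)+\sum_k a_{jk}(x_i-x_k)\\
&+\Big(L-\sum_k(a_{ik}+a_{jk})\Big)(x_i-x_j).
\end{align*}
On the right, the coefficients are nonnegative by \eqref{e-bounds} and add up to $L$. Each multiplies a difference of two agents, whose norm is at most $r$. Two of the terms are zero, namely $a_{ij}(x_j-x_j)$ and $a_{ji}(x_i-x_i)$. Therefore
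\begin{equation}\label{e-key}
|\dot y+Ly|\leq(L-a_{ij}-a_{ji})\,r.
\end{equation}
We integrate $\frac{d}{d\tau}(e^{L\tau}y)=e^{L\tau}(\dot y+Ly)$ over $[s,t]$. Using \eqref{e-key}, $|y(s)|\leq\D(s)$ and $e^{L\tau}\geq e^{Ls}$, we obtain
\begin{align*}
e^{Lt}|y(t)|\leq{}& e^{Ls}\D(s)+r\,(e^{Lt}-e^{Ls})\\
&-r\,e^{Ls}\int_s^t(a_{ij}+a_{ji})\,d\tau.
\end{align*}
Dividing by $e^{Lt}$ and rearranging gives \eqref{e-pair}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{s-proof}

We use Lemma \ref{l-pair} first with $r>\D(s)$, then with $r=\D(s)$.

\subsection{The diameter does not increase}

Let $s\geq 0$ satisfy $\D(s)<R$. If $\D$ later exceeds $\D(s)$, then it reaches some level $r\in(\D(s),R)$ at a first time $t>s$. Since $\D\leq r$ on $[s,t]$, estimate \eqref{e-pair} applies, and its right-hand side is positive for every pair. Thus $\D(t)<r$, a contradiction. Hence $\D\leq\D(s)$ on $[s,+\infty)$.

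The choice $s=0$ shows that $\D(s)<R$ holds for every $s$. So $\D$ is non-increasing.

\subsection{The diameter contracts}

For any $s\geq0$, we may now take $r=\D(s)$ and $t=s+T$ in \eqref{e-pair}. By \eqref{e-bounds} and \eqref{e-PE}, the integral there is at least $2K_-\mu/N$ for every pair. Hence $\D(s+T)\leq(1-\gamma)\D(s)$, where
\begin{equation}\label{e-gamma}
\gamma:=\frac{2K_-\mu}{N}\,e^{-LT}.
\end{equation}
Since $\mu\leq T$ and $2K_-/N\leq L$, we have $0<\gamma\leq LTe^{-LT}<1$. Iterating from $s=0$, and using that $\D$ is non-increasing, we get \eqref{e-decay}. This completes the proof.\hfill$\square$

\begin{remark}
By \eqref{e-bounds}, $|\dot x_i|\leq K_+\D$, which is integrable on $[0,+\infty)$ by \eqref{e-decay}. So the agents also converge to a common point.
\end{remark}

\begin{remark}
The proof is valid for any norm on $\R^d$. Moreover, it uses \eqref{e-PE} only for the averages $(M_{ij}+M_{ji})/2$ with $i\neq j$, so the working direction of a link may change from one time window to the next. For linear systems, consensus without a rate under this weaker condition also follows from \cite[Theorem 7]{BCGR}.
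\end{remark}

\section{Rate of convergence}\label{s-rate}

Grouping the terms differently halves the exponent in \eqref{e-gamma}.

\begin{proposition}\label{p-rate}
Under the hypotheses of Theorem \ref{thm:main}, estimate \eqref{e-decay} also holds with $\gamma=\frac{2K_-\mu}{N}e^{-K_+T}$.
\end{proposition}

\begin{proof}
It is enough to prove \eqref{e-key} with $L=K_+$, in the setting of Lemma \ref{l-pair}, since the rest of the argument is then unchanged. Let $\kappa:=K_+/N$ and
$$p_{ik}:=x_i+\frac{a_{ik}}{\kappa}(x_k-x_i),$$
so that $\dot y+K_+y=\sum_k\kappa\,(p_{ik}-p_{jk})$. By \eqref{e-bounds}, all the points $p_{ik}$ lie in the convex hull of the agents, whose diameter is $\D\leq r$. Each of the $N$ terms thus has norm at most $\kappa r$. The terms $k=j$ and $k=i$ equal $(\kappa-a_{ij})y$ and $(\kappa-a_{ji})y$, so their norms are at most $(\kappa-a_{ij})r$ and $(\kappa-a_{ji})r$. Summing over $k$ gives the claim.
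\end{proof}

For $\lambda_i=1$ or the normalized scaling, $K_-$ and $K_+$ tend to the constants $K_{\min}$ and $K_{\max}$ of \cite{ABR1,ABR2} as $R\downarrow\D(0)$. Passing to the limit, \eqref{e-decay} holds with
$$\gamma=\frac{2\mu K_{\min}}{N}\,e^{-K_{\max}T}.$$
This is larger than the value
$$\frac{\mu K_{\min}}{N(1+K_{\max}T)+2\mu K_{\min}}\,e^{-K_{\max}T}$$
obtained under \eqref{e-PE} in \cite[Proposition 8]{ABR2}.

\section{Conclusions and future directions}\label{s-concl}

The consensus theorem of \cite{ABR1} follows from the single inequality \eqref{e-key}. The direct link between two agents opens a gap between their distance and the earlier diameter, and the other agents can close that gap at most at the exponential rate $L$.

Our argument needs every pair of agents to communicate directly, in at least one direction. It therefore does not recover the results for sparser networks in \cite{Moreau,ABR3,CCP1,CCP2}. A natural next step is to keep more terms of the identity for $\dot y+Ly$, so as to carry the gap from one pair to another along the paths of the network.

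\end{document}
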